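# On the delay of maximum-likelihood estimation at the all-or-nothing transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the *maximum-likelihood estimator* (MLE) with the posterior mean at the *all-or-nothing* (AoN) transition of sparse tensor-PCA. The tensor has order $d\ge2$, and the Bernoulli signal has $k$ non-zero entries out of $p$. For every $k=o(p)$ we show that the errors of both estimators fall along a Gaussian distribution function, and we locate the two transitions to second order. They coincide if and only if $k=o(k_*)$, where
$$k_*=p^{\frac{(d-1)^2}{d^2+1}}(\log p)^{\frac{4d}{d^2+1}}.$$
For $k\gg k_*$ there are signal strengths at which the posterior mean has vanishing error while the MLE is asymptotically orthogonal to the signal. The proof has two main ingredients: (i) a reduction of the likelihood near the signal to independent coordinates, (ii) a self-consistency argument that finds the maximum of the noise without a second-moment computation.

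## I. Introduction

In many sparse estimation problems, the optimal error drops from its trivial value to zero at a single signal-to-noise ratio (snr). This AoN transition is usually stated for the minimum mean-square error (MMSE). Niles-Weed and Zadik [2] proved it for sparse tensor-PCA and conjectured that the MLE shares it. Corinzia, Penna, Szpankowski and Buhmann [1] proved a weak form of the transition for very sparse signals, both for the MLE and for the posterior mean rounded to its top entries. They conjectured that the transitions of the MLE and of the MMSE are equivalent.

These statements locate a transition up to a factor $1+o(1)$ in the snr. The whole drop of the error happens inside that factor, so two estimators with the same threshold in this sense may still behave in opposite ways on the same data. We therefore ask: *can the posterior mean be in its "all" phase while the MLE is still in its "nothing" phase?* The answer depends on the sparsity. In the matrix case, it is yes exactly when $k\gg p^{1/5}(\log p)^{8/5}$.

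### A. Contribution

The following results hold for every fixed $d\ge2$ and every $k=o(p)$.

- In Theorem 1, we find the limiting shape of the MMSE and of the constrained MMSE of [1] inside the critical window. The window lies below the known threshold $2\log\binom pk$ by an explicit second-order term.
- In Theorem 2, we do the same for the MLE. The shape is the same, but the second-order term has a strictly smaller constant.
- In Theorem 3, we determine the largest excess error of the MLE over the rounded posterior mean. It vanishes if and only if $k=o(k_*)$, and it tends to the largest possible value if and only if $k/k_*\to\infty$.

### B. Related work

The AoN phenomenon was found in sparse linear regression [3], [4]. It was then established for sparse matrix and tensor PCA [5], [2], planted subgraphs [6] and hidden weighted graphs [7]. First-order guarantees for the MLE in sparse spiked models are given in [8], [9], [10], [1]. Closest to Theorem 1 is the work of Yu and Zadik [11], who bound the critical window of the MMSE in sparse tensor-PCA on the scale $(\log\binom pk)^{1/2}$, under restrictions on $k$. For $k=1$ the signals are orthogonal, and a Gaussian window is classical in channel coding, see [12]. To our knowledge, the second-order terms and the separation of the two windows have not been obtained before.

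For the spherical prior, Jagannath, Lopatto and Miolane [13] proved that the MLE attains the optimal threshold. For discrete priors the question is more delicate, see [14]. In physics it concerns the shape of the phase boundary below the Nishimori line, studied for dense Ising models by the replica method in [15].

Our analysis of the MLE needs the largest average of a principal subtensor of the noise. Versions of this problem are treated in [16] for small submatrices, in [10] for principal submatrices of linear size, and in [17] for tensors of large order. Our upper bound counts local maxima, an idea familiar from spin glasses [18].

## II. Setting

Fix $d\ge2$, let $p\to\infty$ with $1\le k=o(p)$, and put $n=p^d$. For a $k$-subset $T\subset[p]$, let $\mathbf x_T=k^{-1/2}\mathbf 1_T$ and $\mathbf X_T=\mathbf x_T^{\otimes d}$. We observe
$$\mathbf Y=\sqrt\lambda\,\mathbf X+\mathbf Z,\qquad \mathbf X=\mathbf X_S,\tag{1}$$
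where $S$ is uniform among the $M=\binom pk$ subsets and $\mathbf Z\in\mathbb R^n$ has independent standard Gaussian entries. The first-order threshold is $\lambda_n=2\log M$ [2].

Write $Y(T)=\langle\mathbf Y,\mathbf X_T\rangle$, $Z(T)=\langle\mathbf Z,\mathbf X_T\rangle$ and $R=R(T)=|T\cap S|/k$. Then $\langle\mathbf X,\mathbf X_T\rangle=R^d$, and the posterior probability of $T$ is proportional to $e^{\sqrt\lambda Y(T)}$.

**Definition 1.** The posterior mean is $\mathbf X_{l_2}=\mathbb E[\mathbf X|\mathbf Y]$. The MLE is $\mathbf X_{\rm MLE}=\mathbf X_{\hat S}$, where $\hat S=\arg\max_TY(T)$. Their errors are
$$\mathrm{MMSE}_n(\lambda)=\mathbb E\|\mathbf X_{l_2}-\mathbf X\|^2,\qquad \mathrm{MSE}^{\rm ML}_n(\lambda)=\mathbb E\|\mathbf X_{\rm MLE}-\mathbf X\|^2 .$$
As in [1], $\text{C-MMSE}_n(\lambda)$ is the least mean-square error among estimators that have $k^d$ entries equal to $k^{-d/2}$ and all other entries zero.

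The constrained optimum is attained by rounding the $k^d$ largest entries of $\mathbf X_{l_2}$ [1]. The MLE satisfies the constraint, so $\text{C-MMSE}_n\le\mathrm{MSE}^{\rm ML}_n\le2$.

**Definition 2.** Let $\Phi$ be the standard Gaussian distribution function. A sequence of error curves $E_n$ has a *Gaussian window* of height $e_0$ centred at $\lambda^*=\lambda^*_n$ if
$$\sup_{\lambda\ge0}\Big|E_n(\lambda)-e_0\,\Phi\big(\sqrt{\lambda^*}-\sqrt\lambda\big)\Big|\to0 .$$

The centres will be expressed through
$$L=\log\frac pk,\qquad N=\frac{e^{-(d^2-1)/(4d)}}{\sqrt{4\pi dL}}\;k\Big(\frac kp\Big)^{\frac{(d-1)^2}{4d}},\qquad\theta=\frac{d-1}{2d},$$
and the constants
$$A_d=\frac{\pi}{\theta(1-\theta)\sin\pi\theta},\qquad B_d=\frac1{\theta(1-\theta)},\qquad C_d=\frac{\theta^{\theta-1}(1-\theta)^{-\theta}}{\theta(1-\theta)} .$$
Informally, $N$ is the order of the number of coordinates that remain ambiguous at the threshold once the signal has been roughly located.

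In the proofs we fix $S$, which is harmless by symmetry, and write
$$u=\sqrt\lambda,\qquad u_0=\sqrt{\lambda_n},\qquad K=N+u_0,\qquad\Delta=\frac K{u_0}=1+\frac N{u_0},\qquad\gamma=\langle\mathbf Z,\mathbf X\rangle .$$
A deterministic sequence is *critical* if it equals $u_0+O(\Delta)$. The letters $c,c'$ denote positive constants that do not depend on $p$, and inequalities are meant for large $p$.

Let $\mathbb P_y$ be the law of $y\mathbf X+(\mathbf Z-\gamma\mathbf X)$. For every $\lambda\ge0$, this is the law of $\mathbf Y$ given $Y(S)=y$. If $u$ is critical, then so is $y=u+\gamma$ for each fixed value of $\gamma$. A limit in probability that holds under $\mathbb P_y$ for all critical $y$ therefore transfers to the model (1).

**Definition 3.** Let $\rho=(K/u_0^2)^{3/(2d)}$ and $\eta=L^{-4}$, both of which tend to zero. We split the $k$-subsets into
$$\mathsf{far}=\{R\le\rho\},\qquad\mathsf{mid}=\{\rho<R<1-\eta\},\qquad\mathsf{near}=\{R\ge1-\eta\}.$$
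For a family $\mathcal A$ of $k$-subsets, put
$$W_{\mathcal A}=\sum_{T\in\mathcal A}e^{uY(T)},\qquad F_{\mathcal A}=\frac1u\log W_{\mathcal A},\qquad G_{\mathcal A}=\max_{T\in\mathcal A}Y(T).$$

Elementary relations between these scales are collected in Lemma 7 of Appendix C.

## III. Critical window of the all-or-nothing phenomenon

We begin with the Bayes estimators. Inside the window, the posterior mean still recovers either all or nothing, and the single number $\langle\mathbf X,\mathbf Y\rangle$ decides which.

**Theorem 1.** *There is a sequence*
$$\lambda_{\rm B}=2\log M-(2A_d+o(1))N$$
*such that $\mathrm{MMSE}_n$ and $\text{C-MMSE}_n$ have Gaussian windows centred at $\lambda_{\rm B}$, of heights $1$ and $2$ respectively. Moreover, if $\sqrt\lambda=\sqrt{\lambda_{\rm B}}+t$ with $t$ fixed, then*
$$\mathbb E\big\|\mathbf X_{l_2}-\mathbf 1\{\langle\mathbf X,\mathbf Y\rangle>\sqrt{\lambda_{\rm B}}\}\,\mathbf X\big\|^2\to0.\tag{2}$$

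*Proof.* We compare the posterior weights of the three regions, using four lemmas that are proved in Appendix A. The first removes the middle region.

**Lemma 1.** *Let $u,y$ be critical. There is a sequence $\zeta$ with $\zeta/(N+1)\to\infty$ such that*
$$\mathbb P_y\big[W_{\sf mid}>e^{uy-\zeta}\big]\le e^{-\zeta}.$$
*In particular, $\mathbb P_y[G_{\sf mid}\ge y]\le e^{-\zeta}$.*

The second gives the weight that the neighbours of the signal add to its own.

**Lemma 2.** *Let $u,y$ be critical. Under $\mathbb P_y$, we have $\log W_{\sf near}=uy+A_dN+o_P(K)$.*

The third shows that $\gamma$ is the only fluctuation of order one.

**Lemma 3.** *In the model (1), the variances of $F_{\sf near}-\gamma$, $G_{\sf near}-\gamma$, $F_{\sf far}$ and $G_{\sf far}$ tend to zero, uniformly in $u>0$.*

The fourth locates the point at which the near and far regions balance.

**Lemma 4.** *Let $\psi(u)=\mathbb E[F_{\sf near}-F_{\sf far}]$ in the model (1), and let $\bar u=u_0-A_dN/u_0$. For every fixed $H\ge1$,*
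$$\psi(\bar u-H\Delta)=-(H+o(1))\Delta,\qquad\sup_{|u-\bar u|\le H\Delta}|\psi'(u)-1|\to0 .$$

By Lemma 4, $\psi$ has a zero $\bar u+\epsilon_n\Delta$ with $\epsilon_n\to0$. Subtracting $\epsilon_n$ from it, we define
$$\sqrt{\lambda_{\rm B}}=u_0-(A_d-\epsilon_n)N/u_0 .$$
Since $N=o(u_0^2)$, the square has the stated form.

Let $u=\sqrt{\lambda_{\rm B}}+t$ with $t$ fixed. Then $\psi(u)=t+o(1)$, and Lemma 3 gives
$$F_{\sf near}-F_{\sf far}=t+\gamma+o_P(1).$$
Put $\mathcal E=\{t+\gamma>0\}=\{\langle\mathbf X,\mathbf Y\rangle>\sqrt{\lambda_{\rm B}}\}$. The posterior odds of $\mathsf{near}$ against $\mathsf{far}$ are $e^{u(F_{\sf near}-F_{\sf far})}$, where $u\to\infty$. The posterior mass of $\mathsf{mid}$ vanishes by Lemma 1. Since $R^d=1-o(1)$ on $\mathsf{near}$ and $R^d=o(1)$ on $\mathsf{far}$,
$$\langle\mathbf X,\mathbf X_{l_2}\rangle=\mathbf 1_{\mathcal E}+o_P(1).$$
The identity $\mathbb E\|\mathbf X_{l_2}\|^2=\mathbb E\langle\mathbf X,\mathbf X_{l_2}\rangle$ and bounded convergence now give both (2) and $\mathrm{MMSE}_n\to\Phi(-t)$.

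Every constrained estimator has unit norm, and a posterior sample satisfies the constraint. Hence
$$2-2\,\mathbb E\|\mathbf X_{l_2}\|\le\text{C-MMSE}_n\le2\,\mathrm{MMSE}_n,$$
and both sides tend to $2\Phi(-t)$.

The two error curves are non-increasing in $\lambda$ and take values in $[0,1]$ and $[0,2]$. Convergence for each fixed $t$ therefore implies uniform convergence. ∎

## IV. Maximum-likelihood estimation

The MLE obeys the same law with a different centre.

**Theorem 2.** *There is a sequence*
$$\lambda_{\rm ML}=2\log M-(2B_d+2C_d+o(1))N$$
*such that $\mathrm{MSE}^{\rm ML}_n$ has a Gaussian window of height $2$ centred at $\lambda_{\rm ML}$. Moreover, if $\sqrt\lambda=\sqrt{\lambda_{\rm ML}}+t$ with $t$ fixed, then*
$$|\hat S\cap S|/k=\mathbf 1\{\langle\mathbf X,\mathbf Y\rangle>\sqrt{\lambda_{\rm ML}}\}+o_P(1).\tag{3}$$

*Proof.* We now compare maxima in place of sums. Two effects lower the threshold: the best set near the signal scores higher than the signal, and the maximum of the noise is smaller than the union bound $u_0$. The next two lemmas, proved in Appendix B, measure these effects.

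**Lemma 5.** *Let $y$ be critical. Under $\mathbb P_y$, we have $G_{\sf near}=y+C_dN/u_0+o_P(\Delta)$.*

**Lemma 6.** *We have $\max_TZ(T)=u_0-B_dN/u_0+o_P(\Delta)$.*

The maximizer of $Z(T)$ is uniformly distributed, so its expected overlap with $S$ is $k/p=o(\rho)$. It therefore lies in $\mathsf{far}$ with probability tending to one. For critical $u$, the signal adds at most $u\rho^d=o(\Delta)$ to any score in $\mathsf{far}$. Hence
$$G_{\sf far}=u_0-B_dN/u_0+o_P(\Delta).$$
Let $\tilde\psi(u)=\mathbb E[G_{\sf near}-G_{\sf far}]$. Lemmas 3 and 5 give, for critical $u$,
$$\tilde\psi(u)=u-u_0+(B_d+C_d)N/u_0+o(\Delta).$$

The score $Y(T)=uR^d+Z(T)$ has slope $R^d$ in $u$. All difference quotients of $\tilde\psi$ therefore lie in $[1-d\eta-\rho^d,\,1]$. As in Theorem 1, we obtain $\lambda_{\rm ML}$ of the stated form such that, for $u=\sqrt{\lambda_{\rm ML}}+t$,
$$G_{\sf near}-G_{\sf far}=t+\gamma+o_P(1).$$
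By Lemma 1, $\hat S\notin\mathsf{mid}$ with probability tending to one. This proves (3), and $\mathrm{MSE}^{\rm ML}_n=2-2\,\mathbb ER(\hat S)^d\to2\Phi(-t)$.

Finally, let $T,T'$ be the maximizers at $u<u'$ for the same noise. Adding their two optimality inequalities gives $(u'-u)(R(T')^d-R(T)^d)\ge0$. The error is thus non-increasing in $\lambda$, and the convergence is uniform. ∎

### A. Separation of the two transitions

On the $\lambda$ axis, both windows have width of order $u_0$, and their centres are of order $N$ apart. Comparing these two scales answers our question.

**Theorem 3.** *For every $d\ge2$ we have $A_d>B_d+C_d$, and*
$$\sup_{\lambda\ge0}\big[\mathrm{MSE}^{\rm ML}_n(\lambda)-\text{C-MMSE}_n(\lambda)\big]=4\,\Phi\Big(\frac{(A_d-B_d-C_d)N}{2\sqrt{2\log M}}\Big)-2+o(1).\tag{4}$$
*This supremum tends to $0$ if and only if $k/k_*\to0$, and it tends to $2$ if and only if $k/k_*\to\infty$. In the latter case, for any constant $a\in(B_d+C_d,A_d)$ and $\lambda=2\log M-2aN$,*
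$$\mathrm{MMSE}_n(\lambda)\to0,\qquad\text{C-MMSE}_n(\lambda)\to0,\qquad\mathbb E\,|\hat S\cap S|/k\to0 .$$

For example, $A_2\approx23.70$ and $B_2+C_2\approx21.54$. The exponent of $p$ in $k_*$ is $1/5$, $2/5$ and $9/17$ for $d=2,3,4$.

*Proof.* The weighted inequality of arithmetic and geometric means gives
$$\frac{B_d+C_d}{B_d}=1+\theta^{\theta-1}(1-\theta)^{-\theta}\le1+\frac{1-\theta}\theta+\frac\theta{1-\theta}=\frac{3d^2+1}{d^2-1}.$$
On the other hand, $A_d/B_d=\pi/\cos\frac\pi{2d}$. For $d=2$ this equals $\pi\sqrt2>13/3$. For $d\ge3$, the product formula for the cosine gives $\cos\frac\pi{2d}\le1-d^{-2}$, and $\pi d^2>3d^2+1$. This proves $A_d>B_d+C_d$.

By Theorems 1 and 2,
$$\sqrt{\lambda_{\rm ML}}-\sqrt{\lambda_{\rm B}}=(A_d-B_d-C_d+o(1))N/u_0 .$$
Since $\sup_x[\Phi(x+z)-\Phi(x)]=2\Phi(z/2)-1$ for $z\ge0$, we obtain (4). Next, $u_0^2\sim2kL$ gives
$$\frac N{u_0}\asymp\Big(\frac k{k_*}\Big)^{\frac{d^2+1}{4d}}\,\frac{\log p}L .$$
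The last factor is at least one, and it is bounded along any subsequence with $k=O(k_*)$. This proves both equivalences.

If $N/u_0\to\infty$, the stated $\lambda$ satisfies $\sqrt\lambda-\sqrt{\lambda_{\rm B}}\to+\infty$ and $\sqrt\lambda-\sqrt{\lambda_{\rm ML}}\to-\infty$. The three limits follow from the uniformity in Definition 2. ∎

## V. Conclusion

The MLE and the posterior mean have the same first-order AoN threshold at every sublinear sparsity. For $k\ll k_*$, the error curve of the MLE also matches that of the rounded posterior mean throughout the critical window. For $k\gg k_*$, the posterior mean completes its transition before the MLE begins its own. It benefits from the total weight of the sets near the signal, whereas the MLE uses only the best of them.

Our proofs are specific to the Bernoulli prior and Gaussian noise. Finding the critical sparsity for other priors, and for planted subgraphs, remains open.

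## Appendix A. Postponed proofs of Section III

We use Lemma 7 throughout.

*Proof of Lemma 1.* Fix $m$ with $R=m/k\in(\rho,1-\eta)$, and put $j=k-m$ and $q=\min(m,j)$. There are $n_m=\binom km\binom{p-k}j$ sets with $|T\cap S|=m$. Let $W_m$ be their contribution to $W_{\sf mid}$.

For $U=T\cap S$, let $\mathbf V_U=k^{-d/2}\mathbf 1_U^{\otimes d}$. The decomposition
$$\mathbf X_T=R^d\mathbf X+(\mathbf V_U-R^d\mathbf X)+(\mathbf X_T-\mathbf V_U)$$
is orthogonal. Its second term is supported in $S^d$ and has squared norm $R^d(1-R^d)$. Its third term is supported outside $S^d$ and has squared norm $1-R^d$. Put $\Gamma_U=u\langle\mathbf Z,\mathbf V_U-R^d\mathbf X\rangle$. Averaging over the noise outside $S^d$ gives
$$\mathbb E_y\big[W_me^{-uy}\,\big|\,\mathbf Z|_{S^d}\big]\le\exp\Big(E_m+\max_U\Gamma_U\Big),\tag{5}$$
where $E_m=\log n_m-(1-R^d)(uy-u^2/2)$. Since $u$ and $y$ are critical, $uy-u^2/2=\log M+O(K)$.

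We claim that $E_m\le-qL/9$. If $R\le1/2$, we use
$$\frac{n_m}M\le\binom km\Big(\frac kp\Big)^m,\qquad R^d\log M\le\frac{m(L+1)}2,\qquad K=o(mL).$$
Together with $\log(1/R)\le3L/8$, these give
$$E_m\le m\log\frac eR-mL+\frac{m(L+1)}2+o(mL)\le-\Big(\frac18-o(1)\Big)mL .$$
If $R>1/2$, then $k/j<L^4$, so $\log n_m\le jL+2j\log(ek/j)=(1+o(1))jL$. Also $1-R^d\ge3j/(2k)$. Hence $E_m\le-(1/2-o(1))jL$, and the claim follows.

The variance of $\Gamma_U$ is $v=u^2R^d(1-R^d)\le3kL\min\{R^2,d(1-R)\}$. Thus $v\le3dqL$. Moreover, $v\log\binom km=o(q^2L^2)$. For $R\le1/2$ this follows from $R\log(e/R)\le1$, and for $R>1/2$ it follows from $\log\binom kj=o(jL)$. A union bound gives
$$\mathbb P\Big[\max_U\Gamma_U>qL/27\Big]\le e^{-cqL}.$$
By (5) and Markov's inequality,
$$\mathbb P_y\big[W_m>e^{uy-qL/27}\big]\le e^{-cqL}+e^{-qL/27}.$$
Each value of $q$ occurs at most twice, and $q\ge q_0=\max\{1,k\min(\rho,\eta)\}$. Summing the geometric series proves the bound with $\zeta=c'q_0L$. Lemma 7 shows that $q_0L/(N+1)\to\infty$. ∎

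*Proof of Lemma 2.* If $k<L^4$, then $\mathsf{near}=\{S\}$ and $N\to0$, so there is nothing to prove. Otherwise we use the variables $\xi_i$ and the notation $S_a,\theta_a$ of Lemmas 8 and 9.

Let $\sigma(t)=e^t/(1+e^t)$. Euler's beta integral and an integration by parts give
$$\int_{\mathbb R}\sigma(t)e^{-\theta_at}dt=\frac\pi{\sin\pi\theta},\qquad\int_{\mathbb R}\log(1+e^t)e^{-\theta_at}dt=\frac\pi{\theta_a\sin\pi\theta}.$$
The second integral, summed over $a=1,2$, equals $A_d$. On the event of Lemma 8,
$$\log W_{\sf near}-uy\le\sum_{i=1}^p\log(1+e^{\xi_i+\delta})\le e^\delta A_dN+o_P(K).$$
As $\delta>0$ is arbitrary, this is the upper bound.

For the lower bound, note that $\log W_{\sf near}\ge uy$. Passing to subsequences, we may therefore assume $N\ge cK$, and in particular $N\to\infty$. Let $j=\lfloor N\pi/\sin\pi\theta\rfloor$, so that $j\le\eta k$. For fixed $\tau$, Lemma 9 gives
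$$\sum_{i\in S_a}\sigma(\xi_i+\tau)=(e^{\theta_a\tau}+o_P(1))\,j .$$
By monotonicity, the value $\tau_a$ at which this sum equals $j$ is $o_P(1)$.

Given $\xi$, let $\Sigma_a$ be a sum of independent Bernoulli variables with means $\sigma(\xi_i+\tau_a)$, $i\in S_a$. It has mean $j$ and variance at most $j$. By Lemma 10(iii) and Chebyshev's inequality, $\mathbb P[\Sigma_a=j\,|\,\xi]\ge c/\sqrt j$. Now
$$\sum_{U\subset S_a,\,|U|=j}e^{\sum_{i\in U}\xi_i}=e^{-j\tau_a}\,\mathbb P[\Sigma_a=j\,|\,\xi]\prod_{i\in S_a}(1+e^{\xi_i+\tau_a}).$$
Since $\log(1+e^{t+\tau})\ge\log(1+e^t)+\tau\sigma(t)$, the logarithm of the right side is at least $\sum_{i\in S_a}\log(1+e^{\xi_i})-o_P(N)$. Keeping only the sets with $|T\setminus S|=j$ in $W_{\sf near}$, we get
$$\log W_{\sf near}-uy\ge A_dN-2\delta j-o_P(N).$$
Letting $\delta\to0$ completes the proof. ∎

*Proof of Lemma 3.* The gradients of $F_{\sf near}-\gamma$ and $G_{\sf near}-\gamma$ with respect to $\mathbf Z$ are convex combinations of the vectors $\mathbf X_T-\mathbf X$ with $T\in\mathsf{near}$. Their squared norms are at most $2d\eta$, and the Gaussian Poincaré inequality applies.

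For the far region we use Talagrand's hypercontractive argument [19], [20]. Let $F$ be $F_{\sf far}$ or $G_{\sf far}$. For $I\in[p]^d$ we have $\partial_IF=k^{-d/2}f_I$, where $f_I\in[0,1]$ is the probability that $I\in T^d$. Here $T$ is drawn from the posterior restricted to $\mathsf{far}$, or is the maximizer over $\mathsf{far}$, respectively. In both cases $\sum_If_I=k^d$.

By symmetry within $S$ and within its complement, $\mathbb Ef_I\le\alpha:=\max\{\rho,k/(p-k)\}$. For $t\in[0,1]$ it follows that
$$\|f_I\|_{1+t}^2\le(\mathbb Ef_I)^{2/(1+t)}\le\alpha^{(1-t)/2}\,\mathbb Ef_I .$$
Lemma 10(i) now gives $\operatorname{Var}F\le2/\log(1/\alpha)\to0$. ∎

*Proof of Lemma 4.* The function $\varphi(u)=\mathbb E\log\sum_{T\in\mathsf{far}}e^{u^2R^d+uZ(T)}$ is convex, and $\mathbb EF_{\sf far}=\varphi(u)/u$. By Jensen's inequality,
$$\varphi(u)\le\frac{u_0^2+u^2}2+u^2\rho^d.\tag{6}$$

*The value at $u_1=\bar u-H\Delta$.* At this point (6) gives $\mathbb EF_{\sf far}\le u_0+o(\Delta)$. Lemma 2 gives
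$$F_{\sf near}=u_0-H\Delta+\gamma+o_P(\Delta),\tag{7}$$
so $\mathbb EF_{\sf near}=u_0-H\Delta+o(\Delta)$ by Lemma 3.

The likelihood ratio of (1) against pure noise is
$$\Lambda=M^{-1}e^{-u^2/2}(W_{\sf near}+W_{\sf mid}+W_{\sf far}).$$
Under (1) it satisfies $\mathbb P[\Lambda\le z]\le z$. By symmetry the same holds given $S$. Hence, with probability tending to one,
$$\max\{F_{\sf near},F_{\sf mid},F_{\sf far}\}\ge u_0-o(1).$$
On the event $\gamma\le0$, (7) and Lemma 1 give $F_{\sf mid}\le F_{\sf near}\le u_0-1/2$, up to an event of vanishing probability. So $F_{\sf far}\ge u_0-o(1)$ with probability at least $1/2-o(1)$. By Lemma 3, $\mathbb EF_{\sf far}\ge u_0-o(1)$. This proves the first claim, and it also shows that $\varphi(u_1)=(1+o(1))u_0^2$.

*The slope.* For fixed noise, differentiation gives
$$\frac d{du}F_{\mathcal A}=\langle R^d\rangle_{\mathcal A}-\frac{\mathrm{Ent}_{\mathcal A}}{u^2},$$
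where the average and the Shannon entropy refer to the posterior restricted to $\mathcal A$. For $\mathsf{near}$ this is $1+o(1)$, since $\log|\mathsf{near}|=o(u_0^2)$. For $\mathsf{far}$ it is at most $\rho^d$.

It remains to bound the far slope from below. Fix $\epsilon\in(0,1)$. For $u\ge u_1$, convexity and (6) give
$$\varphi'(u)\ge\frac{\varphi(u_1)-\varphi((1-\epsilon)u_0)}{u_1-(1-\epsilon)u_0}\ge\Big(1-\frac\epsilon2-o(1)\Big)u_0 .$$
Using (6) again, $(\varphi/u)'=\varphi'/u-\varphi/u^2\ge-\epsilon/2-o(1)$, uniformly for $|u-\bar u|\le H\Delta$. As $\epsilon$ is arbitrary, the second claim follows. ∎

## Appendix B. Postponed proofs of Section IV

Here Lemmas 1, 8 and 9 are applied with $u=u_0$.

*Proof of Lemma 5.* As before, we may assume $k\ge L^4$. Put $\tau_1=-\tau_2=\log\frac\theta{1-\theta}$, and let $\xi_i'=\xi_i+\tau_a$ for $i\in S_a$. Since $|T\setminus S|=|S\setminus T|$, this shift does not change sums over $T\triangle S$.

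For both values of $a$ we have $e^{\theta_a\tau_a}/\theta_a=\nu:=\theta^{\theta-1}(1-\theta)^{-\theta}$. Lemma 9 therefore gives
$$\#\{i\in S_a:\xi'_i>0\}=\nu N+o_P(K),\qquad\sum_{i=1}^p(\xi_i')_+=C_dN+o_P(K).\tag{8}$$
On the event of Lemma 8,
$$u_0(G_{\sf near}-y)\le\sum_{i=1}^p(\xi_i'+\delta)_+\le e^\delta C_dN+o_P(K).$$

Since $G_{\sf near}\ge y$, we may assume $N\ge cK$ for the lower bound. Let $j$ be the smaller of the two counts in (8). Form $T$ by exchanging the $j$ indices with the largest $\xi'_i$ in $S$ for the $j$ indices with the largest $\xi'_i$ outside $S$. With probability tending to one, $T\in\mathsf{near}$. The ratio of the two counts tends to one, so the exchanged indices carry a fraction $1-o_P(1)$ of the sum in (8). Hence
$$u_0(Y(T)-y)\ge C_dN-2\delta\nu N-o_P(N).$$
Letting $\delta\to0$ completes the proof. ∎

*Proof of Lemma 6.* Let $h=\max_TZ(T)$ and $w=u_0-B_dN/u_0$. The maximizer is almost surely unique, so by symmetry $h$ has density
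$$f_h(y)=M\,\Phi'(y)\,\mathbb P_y[\hat S=S].\tag{9}$$
For bounded $t$,
$$M\,\Phi'(w+t\Delta)=\exp\big(B_dN-tK+o(K)\big).\tag{10}$$
The estimates below hold along arbitrary sequences $y$ in the stated ranges, and are therefore uniform on those ranges.

*Upper bound.* We claim that, for critical $y$,
$$\mathbb P_y[\hat S=S]\le e^{-B_dN+o(K)}.\tag{11}$$
This is trivial if $k<L^4$, because then $N\to0$. Otherwise, let $\xi^*_a=\max_{i\in S_a}\xi_i$. The two maxima are independent, and for fixed $t$ Lemma 9 gives
$$\mathbb P[\xi^*_a\le t]\le\exp\big(-(1+o(1))Ne^{-\theta_at}/\theta_a\big).$$

Every set obtained from $S$ by one exchange lies in $\mathsf{near}$. On the event of Lemma 8, $\hat S=S$ therefore forces $\xi_1^*+\xi^*_2\le2\delta$. For $t_0\in\delta\mathbb N$, this last event is covered by the finitely many events
$$\{\xi^*_1\le-t_0\},\qquad\{\xi_2^*\le2\delta-t_0\},\qquad\{\xi^*_1\le t,\ \xi^*_2\le3\delta-t\}\quad(t\in\delta\mathbb Z,\ |t|\le t_0).$$
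For a large fixed $t_0$, the first two have probability at most $e^{-B_dN}$. The inequality $e^x\ge1+x$ gives
$$\frac{e^{-\theta t}}\theta+\frac{e^{(1-\theta)t}}{1-\theta}\ge B_d,$$
so each of the others has probability at most $\exp(-(e^{-3\delta}B_d-o(1))N)$. The exceptional probability in Lemma 8 is negligible, since $K=o(k/L)$. As $\delta$ is arbitrary and $K\to\infty$, (11) follows.

By (9)–(11), for fixed $\epsilon>0$,
$$\mathbb P[w+\epsilon\Delta\le h\le u_0+\Delta]\le O(\Delta)\,e^{-\epsilon K+o(K)}\to0 .$$
A union bound gives $\mathbb P[h>u_0+\Delta]\le e^{-K}$.

*Lower bound.* Suppose that $\mathbb P[h\le w-3\epsilon\Delta]\ge c$ along a subsequence, for some $\epsilon,c>0$. We show that, along this subsequence,
$$\mathbb P_y[\hat S=S]\ge e^{-B_dN-o(K)}\qquad\text{for }y\in J=[w-2\epsilon\Delta,\,w-\epsilon\Delta].\tag{12}$$
Then (9) and (10) give $\int_Jf_h\ge\epsilon\Delta\,e^{\epsilon K-o(K)}\to\infty$, which is impossible for a probability density.

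To prove (12), fix $\delta>0$. If $k\ge L^4$, let $\Omega=\{\xi_i\le-2\delta\text{ for all }i\}$. Otherwise let $\Omega$ be the whole space. In the first case each probability $\mathbb P[\xi_i>-2\delta]$ is $O(N/k)=o(1)$, so Lemma 9 gives
$$\mathbb P[\Omega]\ge\exp\big(-(e^{2\delta}B_d+o(1))N\big).\tag{13}$$
In the second case (13) is trivial.

The exceptional probabilities in Lemmas 1 and 8 are $o(\mathbb P[\Omega])$. Hence, under $\mathbb P_y[\,\cdot\,|\,\Omega]$, with probability tending to one every $T\ne S$ in $\mathsf{near}\cup\mathsf{mid}$ has $Y(T)<y$.

For the far region we use the decomposition (14) of Appendix C. The event $\Omega$ depends only on $\mathbf g$. By Lemma 10(ii), we can couple $\mathbf g$ with a vector $\mathbf g'$ that has the law of $\mathbf g$ given $\Omega$, in such a way that
$$\mathbb E\|\mathbf g-\mathbf g'\|^2\le2\log(1/\mathbb P[\Omega])=O(K).$$
Take this pair independent of $(\gamma,\mathbf Z'')$. Then $\mathbf Y'=y\mathbf X+\iota(\Pi\mathbf g')+\mathbf Z''$ has law $\mathbb P_y[\,\cdot\,|\,\Omega]$. By (15) and Lemma 7(ii),
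$$\max_{T\in\mathsf{far}}|Y'(T)-Z(T)|\le|y-\gamma|\rho^d+\sqrt d\,\rho^{d-1}\|\mathbf g-\mathbf g'\|=o_P(\Delta).$$
Our assumption on $h$ now implies that $\max_{T\in\mathsf{far}}Y'(T)<y$ with probability at least $c-o(1)$.

Thus $\mathbb P_y[\hat S=S]\ge(c-o(1))\,\mathbb P[\Omega]$. Since $\delta$ is arbitrary, (13) yields (12). ∎

## Appendix C. Useful lemmas

**Lemma 7.** *The following relations hold.*

*(i) $kL\le\log M\le k(L+1)$, and $\log M=k(L+1+o(1))$ if $k\to\infty$. Also $K=o(u_0^2)$ and $\Delta^2=o(K)$.*

*(ii) $\log(1/\rho)\le3L/8$, $\;K=o(\rho kL)$, and $u_0\rho^d+\rho^{d-1}\sqrt K=o(\Delta)$.*

*(iii) $N=o(\eta k)$ and $\log|\mathsf{near}|=O(k/L^3)$. If $k<L^4$, then $\mathsf{near}=\{S\}$ and $N\to0$. If $k\ge L^4$, then $K=o(k/L)$.*

*Proof.* The estimates on $\log M$ are the standard binomial bounds and Stirling's formula. Put $\kappa=K/u_0^2=N/u_0^2+1/u_0$. Then $\kappa\to0$, $\Delta=\kappa u_0$ and $\sqrt K=\sqrt\kappa\,u_0$, which gives (i).

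From $\kappa\ge N/u_0^2$ we get
$$\log\frac1\rho\le\frac{3(d-1)^2}{8d^2}L+O(\log L).$$
The rest of (ii) follows from $\rho^d=\kappa^{3/2}$ and $\rho^{d-1}\le\kappa^{3/4}\le\rho$.

For (iii), note that $N/k$ is exponentially small in $L$, and that $|\mathsf{near}|\le(e/\eta)^{\eta k}(ep/(\eta k))^{\eta k}$. Finally, $u_0L/k=O(L^{3/2}k^{-1/2})$. ∎

We next separate the part of the noise that acts linearly near the signal. Write $\mathbf x=\mathbf x_S$, and let $\Pi$ be the projection of $\mathbb R^p$ onto $\mathbf x^\perp$. The map
$$\iota(\mathbf v)=\frac1{\sqrt d}\sum_{l=1}^d\mathbf x^{\otimes(l-1)}\otimes\mathbf v\otimes\mathbf x^{\otimes(d-l)}$$
is an isometry from $\mathbf x^\perp$ into $\mathbf X^\perp$. We can therefore write
$$\mathbf Z=\gamma\mathbf X+\iota(\Pi\mathbf g)+\mathbf Z'',\tag{14}$$
where $\gamma$, $\mathbf g$ and $\mathbf Z''$ are independent. Here $\mathbf g$ is standard Gaussian in $\mathbb R^p$, its component along $\mathbf x$ being auxiliary randomness. The tensor $\mathbf Z''$ is the projection of $\mathbf Z$ onto the orthogonal complement of $\mathbf X$ and the range of $\iota$.

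Under $\mathbb P_y$,
$$Y(T)=yR^d+\sqrt d\,R^{d-1}\langle\mathbf g,\mathbf x_T-R\mathbf x\rangle+\langle\mathbf Z'',\mathbf X_T\rangle.\tag{15}$$
The last term has variance $1-R^{2d}-dR^{2d-2}(1-R^2)$. This is the probability that a binomial variable with parameters $d$ and $1-R^2$ is at least two, so it is at most $\binom d2(1-R^2)^2$.

With $\mu=u\sqrt{d/k}$, define the independent variables
$$\xi_i=\begin{cases}L-\mu^2/2-\mu g_i,&i\in S,\\-L-\mu^2/2+\mu g_i,&i\notin S.\end{cases}$$

**Lemma 8.** *Let $k\ge L^4$, let $u,y$ be critical, and fix $\delta>0$. With $\mathbb P_y$-probability at least $1-e^{-ck/L}$,*
$$\Big|u(Y(T)-y)-\sum_{i\in T\triangle S}\xi_i\Big|\le\delta\,|T\triangle S|\qquad\text{for all }T\in\mathsf{near}.$$

*Proof.* Let $j=|T\setminus S|=k(1-R)$, with $1\le j\le\eta k$. We have
$$\sum_{i\in T\triangle S}\xi_i=-u^2d(1-R)+u\sqrt d\,\langle\mathbf g,\mathbf x_T-\mathbf x\rangle.$$
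By (15), the difference in the statement is Gaussian. Its mean is
$$u^2d(1-R)-uy(1-R^d)=O\big(K(1-R)+u^2(1-R)^2\big)=j\cdot O(K/k+\eta L)=o(j).$$
Its centred part is
$$u\sqrt d\,\big\langle\mathbf g,\,(R^{d-1}-1)\mathbf x_T+(1-R^d)\mathbf x\big\rangle+u\langle\mathbf Z'',\mathbf X_T\rangle,$$
which has variance $O(u^2(1-R)^2)=O(j^2L/k)$. The difference therefore exceeds $2\delta j$ in absolute value with probability at most $2e^{-c'k/L}$. A union bound over the $e^{O(k/L^3)}$ sets in $\mathsf{near}$ completes the proof. ∎

**Lemma 9.** *Let $k\ge L^4$ and let $u$ be critical. Put $S_1=S$, $S_2=[p]\setminus S$, $\theta_1=\theta$ and $\theta_2=1-\theta$. Let $f\ge0$ be a fixed measurable function bounded by a constant multiple of $\log(1+e^t)$. Then, for $a=1,2$,*
$$\mathbb E\sum_{i\in S_a}f(\xi_i)=N\Big(\int_{\mathbb R}f(t)e^{-\theta_at}dt+o(1)\Big),\qquad\operatorname{Var}\sum_{i\in S_a}f(\xi_i)=O(N).$$
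*In particular, the sum equals $N\int f(t)e^{-\theta_at}dt+o_P(K)$.*

*Proof.* Put $\theta'=\frac12-L/\mu^2$ and $N'=\frac k{\sqrt{2\pi}\mu}e^{-\mu^2\theta'^2/2}$. The densities of the $\xi_i$, summed over $S_1$ and over $S_2$, are respectively
$$N'e^{-\theta't-t^2/(2\mu^2)}\qquad\text{and}\qquad(1-k/p)\,N'e^{-(1-\theta')t-t^2/(2\mu^2)} .$$
By Lemma 7, $\mu^2=2d(L+1)+o(1)$. Hence $\theta'\to\theta$ and
$$\frac{\mu^2\theta'^2}2=\frac{\mu^2}8-\frac L2+\frac{L^2}{2\mu^2}=\frac{(d-1)^2}{4d}L+\frac{d^2-1}{4d}+o(1).$$
So $N'/N\to1$. Since $\theta_a\in[1/4,3/4]$, dominated convergence applies to $f$ and to $f^2$. This gives the mean and, by independence, the variance. The last claim follows from $\sqrt N=o(K)$. ∎

**Lemma 10 (known results).**

*(i) If $F$ is a Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le\int_0^1\sum_I\|\partial_IF\|_{1+t}^2\,dt$.*

*(ii) A probability measure $Q$ on $\mathbb R^p$ can be coupled with the standard Gaussian measure so that the mean squared distance is at most $2D(Q\,\|\,\mathcal N(0,I_p))$, where $D$ is the Kullback–Leibler divergence.*

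*(iii) If a finite sum of independent Bernoulli variables has an integer mean, then this mean is a mode of its distribution.*

Part (i) combines the Ornstein–Uhlenbeck variance formula with Nelson's hypercontractive inequality, see [20]. Part (ii) is Talagrand's transportation inequality [21]. Part (iii) is due to Darroch [22].
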